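\documentclass[runningheads]{llncs}
\usepackage{bm,amsmath,amssymb}

\spnewtheorem{defn}{Definition}{\bfseries}{}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\rpd}{\mathsf{RPDim}}
\newcommand{\rpc}[1]{\mathsf{RPDim}_{\mathrm{#1}}}
\newcommand{\one}{\bm 1}

\begin{document}
\title{Revealed Preference Dimension\\ under Functional Form Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Revealed Preference Dimension under Functional Form Restrictions}
\institute{}
\maketitle

\begin{abstract}
The RP dimension of a directed graph is the least number of goods with which it
arises as a revealed preference graph. We ask how many goods are needed when the
consumer's valuation must have a prescribed form. For acyclic graphs with $n$
vertices and RP dimension at most a fixed $d\geq2$, we determine the worst-case
order of growth for the following standard classes. Concavity alone, or
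additivity alone, needs no extra goods. Together they need $\Theta(\log n)$
goods, and so do Cobb--Douglas, CES and linear valuations. Among quasi-linear
valuations, substitutes need at most $2d+1$ goods, while strong substitutes need
$\Theta(\log n/\log\log n)$. Concave quadratic valuations with interior choices
need $\Theta(n)$. One family of graphs, observable with two goods, gives all of
these lower bounds. The two logarithmic rates already occur for partial orders
of RP dimension at most five.
\keywords{Revealed Preference \and Separability \and Substitutes \and Partial Order.}
\end{abstract}

\section{Introduction}
Models of consumers and bidders usually assume more than rationality. Demand is
fitted with Cobb--Douglas or CES valuations, choices over states or dates are
modelled with concave additive ones, and auctions are designed for goods which
are substitutes. Revealed preference theory, which goes back to
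Samuelson~\cite{Sam38}, asks what such assumptions imply for observed behaviour.
See~\cite{CE16} for an account of the field.

In the standard model, the $i$-th observation consists of prices $\bm p_i$ and
the bundle $\bm x_i$ bought at those prices. The \emph{revealed preference graph}
has an edge $(i,j)$ when $\bm x_j$ was cheaper than $\bm x_i$ at prices
$\bm p_i$. By Afriat's theorem~\cite{Afr67}, data without ties come from a
rational consumer exactly when this graph is acyclic, and the valuation may then
be taken concave. The classical tests for narrower classes~\cite{Var83} use the
numerical values of the data as well.

\medskip\noindent\textbf{Graphs and the Number of Goods:}
Deb and Pai~\cite{DP14} showed that every directed graph can be observed in a
market with enough goods, and that a market with few goods excludes some graphs.
Boodaghians~\cite{Boo18} named the least possible number of goods the \emph{RP
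dimension} of the graph, and characterized it by matrix sign rank. He also showed
that the RP dimension of a partial order is at most its order dimension, and may
be far smaller.

RP dimension places no restriction on the consumer. However, in the construction
of~\cite{Boo18} for partial orders, each price is the reciprocal of the quantity
bought, which is how a Cobb--Douglas consumer behaves. This suggests the
following.

\bigskip\noindent\textbf{Question:} Suppose that a rational consumer can reveal
a graph using $d$ goods. How many goods does a consumer with a valuation from a
given class need in order to reveal the same graph?\bigskip

The answer measures how far the class can be tested from the graph alone, with
the prices and quantities forgotten. To our knowledge, the question has not been
studied. The closest work on restricted classes concerns numerical data:
Echenique~\cite{Ech14} shows that testing separability is hard with a fixed
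number of goods, and Crawford and Tian~\cite{CT26} study how often random choices
pass tests of rationality and of separability as goods are added.

\subsubsection*{Summary of the results.}
Fix $d\geq2$. The table gives the number of goods needed in the worst case, over
acyclic graphs with at most $n$ vertices and RP dimension at most $d$. Prices and
quantities may be chosen freely, and money counts as a good.

\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Class of valuations & Goods needed\\
\hline
concave; additive (not necessarily concave) & at most $d$\\
concave homogeneous; concave quasi-linear & at most $d+1$\\
quasi-linear substitutes & at most $2d+1$\\
quasi-linear strong substitutes & $\Theta(\log n/\log\log n)$\\
concave additive; Cobb--Douglas; CES; linear & $\Theta(\log n)$\\
concave quadratic, with interior choices & $\Theta(n)$\\
\hline
\end{tabular}
\end{center}

The entry for concave valuations and the second row follow quickly from Afriat's
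theorem, and are included for comparison. The main results are the tight
logarithmic rates. In one direction, a rational consumer of \emph{two} goods can
reveal a graph which no concave additive consumer can reveal with fewer than
$\log_2\lfloor n/2\rfloor$ goods. In the other, a Cobb--Douglas consumer can
reveal any acyclic graph of RP dimension $d$ with $d\lceil\log_2n\rceil+1$ goods.

\section{Model, Definitions, and Statement of Results}\label{sec:model}
Throughout, $G$ is an acyclic directed graph on $[n]=\{1,\dotsc,n\}$ with at
least one edge. Its \emph{height} $h\geq 2$ is the number of vertices on a longest
directed path. Logarithms are to base $2$. We write $\one$ for the all-ones
vector, $\one_T$ for the indicator vector of a set $T$, and $\vee,\wedge$ for the
coordinatewise maximum and minimum.

\begin{defn}[RP realization and dimension]\label{def:real}
A \emph{realization} of $G$ with $D$ goods consists of prices
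$\bm p_i\in\R^D_{\geq0}$ and bundles $\bm x_i\in\R^D$, for $i\in[n]$, such that
for all $i\neq j$ the number
\[
A_{ij}:=\ip{\bm p_i,\bm x_i-\bm x_j}
\]
is positive if $(i,j)\in G$, and negative otherwise. The least such $D$ is
$\rpd(G)$.
\end{defn}

Ties are excluded, as they are in the sign matrices of~\cite{Boo18}. Our
constructions therefore do not depend on whether a tie counts as an edge. We will
see that the lower bounds hold under either convention too.

A \emph{valuation} is a continuous function $u$ on $X=\R^D_{\geq0}$ or
$X=\R^D_{>0}$ which strictly increases when all coordinates strictly increase.

\begin{defn}[RP dimension of a class]
Let $\mathcal U$ be a class of valuations. A realization is a
\emph{$\mathcal U$-realization} if there is a $u\in\mathcal U$ such that, for
every $i$, we have $\bm x_i\in X$ and $\ip{\bm p_i,\bm x_i}>0$, and $\bm x_i$
maximizes $u$ on $\{\bm x\in X:\ip{\bm p_i,\bm x}\leq\ip{\bm p_i,\bm x_i}\}$.
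The least number of goods in such a realization is $\rpd_{\mathcal U}(G)$.
\end{defn}

A valuation is \emph{additive} if $u(\bm x)=\sum_ku_k(x_k)$, and
\emph{homogeneous} if $u(\lambda\bm x)=\lambda u(\bm x)$ for $\lambda>0$. It is
\emph{quasi-linear} if $u(x_0,\bm y)=x_0+v(\bm y)$, in which case good $0$ is
called money. We use the subscript CA for concave additive valuations, and Lin
for linear valuations on $\R^D_{\geq0}$.

\begin{defn}[Weighted classes]
A function $\varphi:\R_{>0}\to\R$ is \emph{admissible} if it is increasing,
strictly concave and differentiable, and $\varphi'(x)\to0$ as $x\to\infty$. The
subscript $\varphi$ refers to the valuations $\sum_k\alpha_k\varphi(x_k)$ with
all $\alpha_k>0$.
\end{defn}

Taking $\varphi(x)=\log x$ gives the Cobb--Douglas class. Taking
$\varphi(x)=x^r/r$, for a fixed non-zero $r<1$, gives a CES class. In general,
these are the expected utility maximizers with Bernoulli function $\varphi$ and
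arbitrary positive probabilities.

\begin{defn}[Substitutes]
Let $u=x_0+v(\bm y)$, with $v$ concave and non-decreasing on
$\R^{D-1}_{\geq0}$. For $\bm q\geq\bm0$, put
$\pi(\bm q)=\sup_{\bm y}\,(v(\bm y)-\ip{\bm q,\bm y})$, and call a maximizer
\emph{demanded} at $\bm q$. Consider the inequality
\begin{equation}\label{eq:sub}
\pi(\bm q)+\pi(\bm q')\geq
\pi\big((\bm q-c\one)\vee\bm q'\big)+\pi\big(\bm q\wedge(\bm q'+c\one)\big).
\end{equation}
We call $u$ a \emph{substitutes} valuation (subscript Sub) if~\eqref{eq:sub}
holds for all $\bm q,\bm q'\geq\bm0$ with $c=0$. We call it a \emph{strong
substitutes} valuation (subscript SS) if it holds for all $c\geq0$ as well.
\end{defn}

The first condition is submodularity of $\pi$, the usual dual description of
substitutes~\cite{MS09}. The second is the inequality which defines
$\mathrm L^\natural$-convexity of $\pi$, the dual of
$\mathrm M^\natural$-concavity of $v$~\cite{Mur03}. For indivisible goods it
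corresponds to the strong substitutes of Milgrom and Strulovici~\cite{MS09},
whose name we borrow. Only~\eqref{eq:sub} will be used.

Quadratic functions need not be increasing everywhere, so we treat them through
the first-order condition for an interior choice.

\begin{defn}[Quadratic realization]
A realization is \emph{quadratic} if there is a concave polynomial $u$ of degree
at most two such that each $\bm p_i$ is a positive multiple of
$\nabla u(\bm x_i)$. The least number of goods in one is $\rpc{Quad}(G)$.
\end{defn}

\subsection{Results}
In the first three theorems, $d=\rpd(G)$ is arbitrary. We begin with the
restrictions which cost at most one good.

\begin{theorem}\label{thm:free}
If $\mathcal U$ is the class of concave valuations, or the class of additive
valuations, then $\rpd_{\mathcal U}(G)=d$. If it is the class of concave
homogeneous valuations, or of concave quasi-linear valuations, then
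$\rpd_{\mathcal U}(G)\leq d+1$.
\end{theorem}

For the additive case, we flatten a realization until no bundle which mixes
coordinates from different observations lies close to a budget hyperplane.

\begin{theorem}\label{thm:add}
For every admissible $\varphi$,
\[
\rpc{CA}(G)\leq\rpd_\varphi(G)\leq d\lceil\log h\rceil+1 .
\]
Furthermore, $\rpc{CA}(G)\leq\rpc{Lin}(G)\leq d\lceil\log n\rceil+1$.
\end{theorem}

For example, the standard poset $S_k$, for $k\geq3$, has height $2$ and RP
dimension $3$~\cite{Boo18}. A Cobb--Douglas consumer can thus reveal it with four
goods, whereas the construction through order dimension uses $k$.

To prove the theorem, we write the rank of each vertex in binary and give each
digit its own copy of the $d$ goods. Each comparison is then decided by the copy
belonging to the first digit at which the ranks differ. With substitutes, the
copies can share some goods, and this allows a larger base.

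\begin{theorem}\label{thm:sub}
We have $\rpc{Sub}(G)\leq2d+1$. If $K,L$ are positive integers with $K^L\geq n$,
then $\rpc{SS}(G)\leq d(K+L)+1$. In particular,
\[
\rpc{SS}(G)\leq(1+o(1))\,d\log n/\log\log n .
\]
\end{theorem}

For the lower bounds, let the \emph{zigzag} $Z_n$ be the graph on $[n]$ in which
$(i,j)$ is an edge exactly when $i-j$ is positive and odd.

\begin{theorem}\label{thm:lower}
For $n\geq3$ we have $\rpd(Z_n)=2$, whereas
\begin{align*}
\rpc{CA}(Z_n)&\geq\log\lfloor n/2\rfloor,\\
\rpc{SS}(Z_n)&\geq(1-o(1))\log n/\log\log n,\\
\rpc{Quad}(Z_n)&\geq\lfloor n/2\rfloor-1 .
\end{align*}
Every acyclic graph $G$ on $n$ vertices has $\rpc{Quad}(G)\leq n$.
\end{theorem}

The first two bounds come from colouring an auxiliary graph on pairs of
observations. Theorems~\ref{thm:free}--\ref{thm:lower} together give the table in
the introduction.

The zigzag is far from transitive, and no poset of RP dimension two could
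replace it. Such a poset has order dimension two~\cite{Boo18}, so the construction
mentioned in the introduction realizes it with two Cobb--Douglas goods. Five
goods are enough to remove this advantage.

\begin{theorem}\label{thm:poset}
For every $N\geq2$ there is a poset $P$ with $n=2N^4$ elements and
$\rpd(P)\leq5$, such that
\[
\rpc{CA}(P)\geq\tfrac14\log n-2
\quad\text{and}\quad
\rpc{SS}(P)\geq\big(\tfrac14-o(1)\big)\frac{\log n}{\log\log n}.
\]
\end{theorem}

\section{Concavity or Additivity Alone -- Proof of Theorem~\ref{thm:free}}
We first put realizations in a normal form, which is used in this section and the
next two.

\begin{lemma}\label{lem:normal}
Let $d=\rpd(G)$. There are $\bm a_i,\bm c_i\in\R^d_{>0}$ with
$\ip{\bm a_i,\bm c_i}=1$ such that, for $i\neq j$, the number
$1-\ip{\bm a_i,\bm c_j}$ is positive if $(i,j)\in G$ and negative otherwise. The
$\bm a_i$ are distinct, the $\bm c_i$ are distinct, and the entries of the
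$\bm a_i$ may be taken as small as we wish.
\end{lemma}
\begin{proof}
The inequalities in a realization are strict, so we may perturb the prices to be
positive. Translate all bundles into $\R^d_{>0}$ to obtain the $\bm c_i$, and
scale each price vector to obtain $\bm a_i$. If $\bm a_i=\bm a_j$ or
$\bm c_i=\bm c_j$, then $\ip{\bm a_i,\bm c_j}=1$, so $i=j$. Finally, we may divide
every $\bm a_i$, and multiply every $\bm c_i$, by one large number.\qed
\end{proof}

\noindent\textbf{Concave valuations.}
Since $G$ is acyclic and there are no ties, Afriat's theorem~\cite{Afr67}
provides numbers $f_i$ and $\lambda_i>0$ with
\[
f_j\leq f_i+\lambda_i(\ip{\bm a_i,\bm c_j}-1)\qquad\text{for all }i,j.
\]
The concave valuation
$f(\bm y)=\min_i\,\big(f_i+\lambda_i(\ip{\bm a_i,\bm y}-1)\big)$ has
$f(\bm c_i)=f_i$. Hence $\bm c_i$ maximizes
$f(\bm y)-\lambda_i\ip{\bm a_i,\bm y}$, and so it is optimal in its budget set.
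Thus $d$ goods suffice.

Now add one good, and use the bundles $\bm x_i=(1,\bm c_i)$. Absorbing the
multipliers into an outside good is a known device; see~\cite{PQ13}. At prices
$(1,\lambda_i\bm a_i)$, the bundle $\bm x_i$ is optimal for the quasi-linear
valuation $x_0+f(\bm y)$. For the homogeneous case, take instead
$\bm p_i=(C+f_i-\lambda_i,\,\lambda_i\bm a_i)$ with $C$ large. Then
$\ip{\bm p_i,\bm x_j}\geq C+f_j=\ip{\bm p_j,\bm x_j}$ for all $i,j$, so each
$\bm x_j$ is optimal for $u(\bm x)=\min_i\ip{\bm p_i,\bm x}$. In both cases
$A_{ij}=\lambda_i(1-\ip{\bm a_i,\bm c_j})$, which has the required sign.

\medskip\noindent\textbf{Additive valuations.}
For $d=1$ take $u(x)=x$, so assume $d\geq2$. As in the method of Polisson, Quah
and Renou~\cite{PQR20}, we first assign values on the grid generated by the
observed coordinates, and then extend them. Label the vertices so that $i>j$ for
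every edge $(i,j)$.

Scale the positive prices of Lemma~\ref{lem:normal} to have the form
$\one+\bm r_i$, and write the bundles as $s_i\one+\bm z_i$, where $\bm r_i$ and
$\bm z_i$ are orthogonal to $\one$. For $J=(j_1,\dotsc,j_d)\in[n]^d$, let
$g(J)=\sum_kz_{j_kk}$. If $J$ is constant, then $g(J)=0$. Otherwise, the index
$j_1$ occupies a non-empty proper subset of the positions, so $g(J)$ is a non-zero
linear function of $(\bm z_1,\dotsc,\bm z_n)\in(\one^\perp)^n$. After a small
perturbation, we may assume that $g(J)\neq0$ for every non-constant $J$.

For a large $C$ and a small $\epsilon>0$, set
\[
\bm p_i=\one+\epsilon\bm r_i,\qquad
\bm x_i=(C+\epsilon s_i)\one+\bm z_i,\qquad
\gamma_{jk}=z_{jk}+\epsilon j .
\]
This multiplies each $A_{ij}$ by $\epsilon$, so we still have a realization. Its
bundles are positive, and its prices lie in $[\frac12,2]$. Let
$\bm x_J=(x_{j_11},\dotsc,x_{j_dd})$ and $\gamma(J)=\sum_k\gamma_{j_kk}$.

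Fix $i$, and let $I=(i,\dotsc,i)$. For $\epsilon$ small enough, every $J\neq I$
satisfies
\begin{equation}\label{eq:grid}
\ip{\bm p_i,\bm x_i-\bm x_J}<0\qquad\text{or}\qquad\gamma(J)<\gamma(I).
\end{equation}
Indeed, if $J=(j,\dotsc,j)$, then the first holds when $(i,j)\notin G$, and the
second when $(i,j)\in G$. If $J$ is not constant, then as $\epsilon\to0$ we have
$\ip{\bm p_i,\bm x_i-\bm x_J}\to-g(J)$ and $\gamma(J)-\gamma(I)\to g(J)$, and one
of these limits is negative.

Fix an $\epsilon$ which works for all $i$. For $M\geq2$, let
$\psi(s)=\min\{s/M,Ms\}$, and define the continuous, strictly increasing functions
\[
u_k(s)=\max_j\,\big(\gamma_{jk}+\psi(s-x_{jk})\big).
\]
Their sum is
$u(\bm x)=\max_J\big(\gamma(J)+\sum_k\psi(x_k-x_{j_kk})\big)$, and so
$u(\bm x_i)\geq\gamma(I)$. For any $\mu\in[2/M,M/2]$, we have
$\psi(s)\leq\mu p_{ik}s$ for all $s$. Hence, if $\bm x$ is in the $i$-th budget
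set, the term indexed by $J$ is at most
\[
\gamma(J)+\mu\ip{\bm p_i,\bm x_i-\bm x_J}.
\]
For $J=I$, this equals $\gamma(I)$. For other $J$, take $\mu=M/2$ in the first
case of~\eqref{eq:grid}, and $\mu=2/M$ in the second. For $M$ large, every term is
then at most $\gamma(I)$. Thus $\bm x_i$ is optimal.

Since $\rpd_{\mathcal U}(G)\geq d$ for every class, Theorem~\ref{thm:free}
follows.

\section{Binary Digits and Additive Valuations -- Proof of Theorem~\ref{thm:add}}
The remaining upper bounds use one good to set the value of each observed bundle.

\begin{lemma}\label{lem:regret}
Suppose that $\bm y_i$ maximizes $v(\bm y)-\ip{\bm q_i,\bm y}$ for each
$i\in[n]$, and define the \emph{regret}
\[
B_{ij}=v(\bm y_i)-v(\bm y_j)-\ip{\bm q_i,\bm y_i-\bm y_j}\geq0 .
\]
Given any numbers $t_i$, let $\bm p_i=(1,\bm q_i)$ and
$\bm x_i=(C+t_i-v(\bm y_i),\,\bm y_i)$, with $C$ large. Then $\bm x_i$ is optimal
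for $x_0+v(\bm y)$ in its budget set, and
\begin{equation}\label{eq:regret}
A_{ij}=t_i-t_j-B_{ij}.
\end{equation}
\end{lemma}
\begin{proof}
The bundle $\bm x_i$ maximizes value minus cost at prices $\bm p_i$, so no bundle
of at most the same cost has greater value. Equation~\eqref{eq:regret} follows by
substitution.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:add}]
Both classes consist of concave additive valuations, so only the two final bounds
need proof. Take $\bm a_i,\bm c_i$ from Lemma~\ref{lem:normal}. Let
$\rho:[n]\to\{0,\dotsc,2^L-1\}$ satisfy $\rho(i)>\rho(j)$ on every edge $(i,j)$.
Let $\beta_1(i),\dotsc,\beta_L(i)$ be the binary digits of $\rho(i)$, most
significant first. Put
\[
t_i=\sum_{\ell=1}^L\epsilon^\ell\beta_\ell(i),\qquad
B^0_{ij}=\ip{\bm a_i,\bm c_j}\sum_{\ell=1}^L
\epsilon^\ell\beta_\ell(i)\big(1-\beta_\ell(j)\big).
\]
If $\rho(i)>\rho(j)$ and the digits first differ at position $\ell$, then as
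$\epsilon\to0$,
\[
t_i-t_j=\epsilon^\ell(1+O(\epsilon)),\qquad
t_i-t_j-B^0_{ij}=\epsilon^\ell\big(1-\ip{\bm a_i,\bm c_j}+O(\epsilon)\big).
\]
Fix $\epsilon>0$ so small that, for all such pairs, the first number is positive
and the second has the sign of $1-\ip{\bm a_i,\bm c_j}$.

If $\rho(i)<\rho(j)$, then $(i,j)\notin G$, and~\eqref{eq:regret} is negative for
any regret. Therefore Lemma~\ref{lem:regret} gives a realization of $G$ provided
that
\begin{itemize}
\item[(i)] $B$ is sufficiently close to $B^0$, and
\item[(ii)] $B_{ij}>0$ whenever $i\neq j$ and $\rho(i)=\rho(j)$.
\end{itemize}
We arrange this with $dL$ goods other than money, indexed by
$(\ell,k)\in[L]\times[d]$.

\smallskip\noindent\emph{Linear valuations.}
Take $\rho$ injective and $L=\lceil\log n\rceil$, so that (ii) is vacuous. Set
\[
v(\bm y)=\sum_{\ell,k}\epsilon^\ell y_{\ell k},\quad
q_{i\ell k}=\epsilon^\ell\big(1+\beta_\ell(i)a_{ik}\big),\quad
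y_{i\ell k}=\big(1-\beta_\ell(i)\big)c_{ik}.
\]
Then $v(\bm y)-\ip{\bm q_i,\bm y}
=-\sum_{\ell,k}\epsilon^\ell\beta_\ell(i)a_{ik}y_{\ell k}$, which attains its
maximum of $0$ at $\bm y_i$. Evaluating it at $\bm y_j$ gives $B=B^0$.

\smallskip\noindent\emph{Weighted valuations.}
Let $\rho(i)$ be the number of edges on a longest path starting at $i$, and take
$L=\lceil\log h\rceil$. The derivative $\varphi'$ is positive, continuous and
strictly decreasing, and tends to $0$. We may assume that every $a_{ik}$ lies in
its range. For a large $R$, set
\[
v(\bm y)=\frac1R\sum_{\ell,k}\epsilon^\ell\varphi(y_{\ell k}),\qquad
y_{i\ell k}=\begin{cases}
(\varphi')^{-1}(a_{ik})&\text{if }\beta_\ell(i)=1,\\
Rc_{ik}&\text{if }\beta_\ell(i)=0,
\end{cases}
\]
and let $\bm q_i=\nabla v(\bm y_i)$. With $y=y_{i\ell k}$ and $z=y_{j\ell k}$,
the good $(\ell,k)$ contributes to $B_{ij}$ the amount
\[
\epsilon^\ell\left(\frac{\varphi(y)-\varphi(z)}R-\frac{\varphi'(y)\,y}R
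+\frac{\varphi'(y)\,z}R\right).
\]
Let $R\to\infty$. Since $\varphi'(x)\to0$, we have $\varphi(x)=o(x)$, and the
first two fractions tend to $0$. The third equals $a_{ik}c_{jk}$ if
$\beta_\ell(i)=1$ and $\beta_\ell(j)=0$, and it tends to $0$ in the other three
cases. Hence $B\to B^0$, and we fix $R$ so that (i) holds. If $i\neq j$ and
$\rho(i)=\rho(j)$, then $\bm y_i\neq\bm y_j$, because $\bm a_i\neq\bm a_j$ and
$\bm c_i\neq\bm c_j$. Strict concavity of $v$ now gives (ii).

It remains to replace money by a good valued through $\varphi$. Let
$m_i=t_i-v(\bm y_i)$. For a small $\eta>0$, take
\[
u(x_0,\bm y)=\frac{\varphi(x_0)}{\eta\varphi'(1)}+v(\bm y),\qquad
\bm x_i=(1+\eta m_i,\,\bm y_i),\qquad \bm p_i=\nabla u(\bm x_i).
\]
Each $\bm x_i$ is optimal, by concavity. Good $0$ contributes
$(m_i-m_j)\varphi'(1+\eta m_i)/\varphi'(1)$ to $A_{ij}$. As $\eta\to0$ this tends
to $m_i-m_j$, which was the contribution of money. All the required inequalities
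are strict, so they hold for small $\eta$.\qed
\end{proof}

\section{Larger Digits and Substitutes -- Proof of Theorem~\ref{thm:sub}}
We build the valuation from either/or bids, of the kind used in Klemperer's
product-mix auction~\cite{Kle10}. A \emph{bid} has a capacity $W>0$, two goods
$m,m'$, and a rate $\theta>0$. It may be served in any amount up to $W$, and each
unit served uses either one unit of good $m$ or $\theta$ units of good $m'$. Given
finitely many bids, let $v(\bm y)$ be the largest total amount which can be served
from $\bm y$. As the value of a linear program, $v$ is concave, piecewise linear
and non-decreasing.

\begin{lemma}\label{lem:bids}
The function $x_0+v(\bm y)$ is a substitutes valuation. If all rates equal $1$, it
is a strong substitutes valuation.
\end{lemma}
\begin{proof}
At prices $\bm q\geq\bm0$, the bids can be optimized separately. So $\pi$ is a sum
of terms $W(1-\mu(\bm q))$, where $\mu(\bm q)=\min\{1,q_m,\theta q_{m'}\}$. If
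$c=0$, or if $\theta=1$ and $c\geq0$, then
\begin{align*}
\mu\big((\bm q-c\one)\vee\bm q'\big)&\geq\max\{\mu(\bm q)-c,\ \mu(\bm q')\},\\
\mu\big(\bm q\wedge(\bm q'+c\one)\big)&\geq\min\{\mu(\bm q),\ \mu(\bm q')+c\}.
\end{align*}
The right-hand sides sum to $\mu(\bm q)+\mu(\bm q')$, which
gives~\eqref{eq:sub}.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sub}]
Take $\bm a_i,\bm c_i$ from Lemma~\ref{lem:normal} with all $a_{ik}<1$, and let
$\Gamma=\max_{j,k}c_{jk}$. Choose an injective
$\rho:[n]\to\{0,\dotsc,K^L-1\}$ with $\rho(i)>\rho(j)$ on every edge $(i,j)$. Let
$\beta_1(i),\dotsc,\beta_L(i)$ be the digits of $\rho(i)$ in base $K$, most
significant first. For a small $\delta>0$, put
\[
\epsilon=\delta^{2K},\qquad \theta_s=1-\delta^{s+1}\quad(0\leq s<K),\qquad
t_i=-\sum_{\ell=1}^L\epsilon^\ell\delta^{2\beta_\ell(i)+1}.
\]
Note that $\theta_s$ increases with $s$.

For each $k\in[d]$, there are \emph{position goods} $(\ell,k)$ for $\ell\in[L]$,
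and \emph{digit goods} $[s,k]$ for $0\leq s<K$. Their prices at observation $i$
are
\[
q_i(\ell,k)=\theta_{\beta_\ell(i)}\,a_{ik},\qquad q_i[s,k]=\theta_s\,a_{ik}.
\]
For each triple $(\ell,s,k)$, there is a bid on the goods $(\ell,k)$ and $[s,k]$,
with rate $1$ and capacity $\Gamma\epsilon^\ell\delta^s$. All prices are below
$1$, so it is optimal to serve every bid in full from the cheaper of its goods. At
observation $j$, we therefore serve the bid $(\ell,s,k)$ as follows.
\begin{itemize}
\item If $s<\beta_\ell(j)$, it uses the digit good.
\item If $s>\beta_\ell(j)$, it uses the position good.
\item If $s=\beta_\ell(j)$, the two prices are equal. It takes the amount
$c_{jk}\epsilon^\ell\delta^s$ from the position good, and the rest from the digit
good.
\end{itemize}
Let $\bm y_j$ be the resulting bundle. It is demanded at $\bm q_j$, and
$v(\bm y_j)$ is the total capacity, independently of $j$. Thus $B_{ij}$ is the
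sum, over all bids, of the excess cost at prices $\bm q_i$ of serving the bid as
at observation $j$.

Suppose that $\rho(i)>\rho(j)$. Let the digits first differ at position $\ell$,
with $e=\beta_\ell(i)>f=\beta_\ell(j)$. We estimate $B_{ij}$ as $\delta\to0$. Bids
at earlier positions have no excess cost. Bids at later positions have total
capacity $O(\epsilon^{\ell+1})=O(\epsilon^\ell\delta^{2f+2})$. At position $\ell$,
the bids with $s<f$ or $s\geq e$ have no excess cost. A bid with $f<s<e$ has
excess cost
\[
\Gamma\epsilon^\ell\delta^s\,a_{ik}(\theta_e-\theta_s)
=O(\epsilon^\ell\delta^{2f+3}),
\]
and a bid with $s=f$ has excess cost
\[
c_{jk}\epsilon^\ell\delta^f\,a_{ik}(\theta_e-\theta_f)
=\epsilon^\ell\delta^{2f+1}\big(a_{ik}c_{jk}+O(\delta)\big).
\]
Also, $t_i-t_j=\epsilon^\ell\delta^{2f+1}(1+O(\delta))$. Summing over $k$,
Lemma~\ref{lem:regret} gives
\[
A_{ij}=\epsilon^\ell\delta^{2f+1}\big(1-\ip{\bm a_i,\bm c_j}+O(\delta)\big).
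\]
For small $\delta$ this has the required sign, and $A_{ji}\leq t_j-t_i<0$. By
Lemma~\ref{lem:bids}, we have shown $\rpc{SS}(G)\leq d(K+L)+1$. For the asymptotic
bound, take $K=\lceil\log n/(\log\log n)^2\rceil$ and
$L=\lceil\log n/\log K\rceil$.

For substitutes, take $L=1$ and $K=n$. For each $k$, replace the $K$ digit goods
by a single good with price $a_{ik}$, and let the bid $(1,s,k)$ use it at rate
$\theta_s$. Each way of serving a bid costs what it did before, so the regrets are
unchanged. There are now $2d+1$ goods, and Lemma~\ref{lem:bids} applies
again.\qed
\end{proof}

\section{Crossing Pairs -- Proofs of Theorems~\ref{thm:lower} and~\ref{thm:poset}}
All the lower bounds come from one pattern on four vertices.

\begin{defn}[Crossing graph]
Let $i,i',j,j'$ be distinct vertices. The ordered pair $(i,i')$ \emph{crosses}
$(j,j')$ if
\[
(i,j'),\,(i',j)\in G\qquad\text{and}\qquad(i,j),\,(i',j')\notin G .
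\]
The \emph{crossing graph} $G^\times$ is the undirected graph on ordered pairs of
distinct vertices in which two pairs are adjacent if one crosses the other. We
write $\chi(G^\times)$ for its chromatic number.
\end{defn}

Take any realization, and let each $\bm w_i$ be a positive multiple of $\bm p_i$.
If $(i,i')$ crosses $(j,j')$, then
\[
\ip{\bm w_i,\bm x_{j'}}<\ip{\bm w_i,\bm x_i}<\ip{\bm w_i,\bm x_j},\qquad
\ip{\bm w_{i'},\bm x_j}<\ip{\bm w_{i'},\bm x_{i'}}<\ip{\bm w_{i'},\bm x_{j'}},
\]
and therefore
\begin{equation}\label{eq:cross}
\ip{\bm w_i-\bm w_{i'},\,\bm x_j-\bm x_{j'}}>0 .
\end{equation}
One strict inequality in each chain is enough for this. So~\eqref{eq:cross}
remains true if ties are allowed, whether they count as edges or as non-edges.

When the realization comes from a concave valuation $u$, we choose the multiples
so that
\begin{equation}\label{eq:kkt}
\bm x_i\ \text{ maximizes }\ u(\bm x)-\ip{\bm w_i,\bm x}\ \text{ on }X.
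\end{equation}
This is possible by Lagrangian duality. The point $\bm x_i/2$ satisfies the budget
constraint strictly, so a multiplier exists, and it is non-zero because $u$ has no
maximum on $X$. No smoothness or interiority is needed.

\begin{lemma}\label{lem:colour-add}
If $G$ has a concave additive realization with $D$ goods, then
$\chi(G^\times)\leq2^D$.
\end{lemma}
\begin{proof}
By~\eqref{eq:kkt}, the number $x_{ik}$ maximizes $u_k(s)-w_{ik}s$. Comparing
$x_{ik}$ with $x_{i'k}$ at both observations and adding, we get
\begin{equation}\label{eq:mono}
(w_{ik}-w_{i'k})(x_{ik}-x_{i'k})\leq0 .
\end{equation}
Give the pair $(i,i')$ the sign $+$ at good $k$ if $x_{ik}\geq x_{i'k}$ and
$w_{ik}\leq w_{i'k}$. Otherwise give it the sign $-$, in which
case~\eqref{eq:mono} implies $x_{ik}\leq x_{i'k}$ and $w_{ik}\geq w_{i'k}$. If two
pairs have the same sign at good $k$, then the $k$-th term of the inner product
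in~\eqref{eq:cross} is at most $0$. Hence adjacent pairs have different sign
vectors.\qed
\end{proof}

For strong substitutes, the role of~\eqref{eq:mono} is played by a law of demand
for the goods whose prices rose the most. Such inequalities are standard in
discrete convex analysis~\cite{Mur03}, and we derive the version that we need.

\begin{lemma}\label{lem:threshold}
For a strong substitutes valuation, let $\bm y$ and $\bm y'$ be demanded at
$\bm q$ and $\bm q'$. If $c\geq0$ and $T=\{k:q_k-q'_k>c\}$, then
$\ip{\one_T,\bm y-\bm y'}\leq0$.
\end{lemma}
\begin{proof}
Choose $\eta>0$ with $q_k-q'_k\geq c+\eta$ on $T$. Let
$\bm r=\bm q\wedge(\bm q'+c\one)$, which equals $\bm q'+c\one$ on $T$ and $\bm q$
elsewhere. By~\eqref{eq:sub}, $\pi(\bm r)$ is finite. Applying~\eqref{eq:sub} to
the triples $(\bm q,\bm r,\eta)$ and $(\bm r+\eta\one_T,\bm q',c)$ gives
\begin{align*}
\pi(\bm q)+\pi(\bm r)&\geq\pi(\bm q-\eta\one_T)+\pi(\bm r+\eta\one_T),\\
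\pi(\bm r+\eta\one_T)+\pi(\bm q')&\geq\pi(\bm q'+\eta\one_T)+\pi(\bm r).
\end{align*}
In particular, all terms are finite. Add the two inequalities, and then use
$\bm y$ and $\bm y'$ as candidates in the definition of $\pi$:
\[
\pi(\bm q)+\pi(\bm q')\geq\pi(\bm q-\eta\one_T)+\pi(\bm q'+\eta\one_T)
\geq\pi(\bm q)+\pi(\bm q')+\eta\ip{\one_T,\bm y-\bm y'}.
\]
The lemma follows.\qed
\end{proof}

\begin{lemma}\label{lem:colour-ss}
If $G$ has a strong substitutes realization with $D$ goods, then
$\chi(G^\times)\leq2D^D$.
\end{lemma}
\begin{proof}
Write $\bm w_i=(w_{i0},\bm q_i)$ and $\bm x_i=(x_{i0},\bm y_i)$.
By~\eqref{eq:kkt}, $\bm y_i$ is demanded at $\bm q_i$, and~\eqref{eq:mono} holds
for money. Colour $(i,i')$ by its sign at money, together with the weak ordering
of the $D$ entries of $(0,\bm q_i-\bm q_{i'})$. There are at most $2D^D$ colours.

Suppose that $(i,i')$ and $(j,j')$ have the same colour. Let
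$\bm\Delta=\bm q_i-\bm q_{i'}$ and $\bm\Delta'=\bm q_j-\bm q_{j'}$. Since the weak
orderings agree, each set $\{k:\Delta_k>c\}$ with $c\geq0$ equals
$\{k:\Delta'_k>c'\}$ for some $c'\geq0$. The same holds for $-\bm\Delta$ and
$-\bm\Delta'$. Now
\[
\bm\Delta=\int_0^\infty\big(\one_{\{k:\Delta_k>c\}}-\one_{\{k:-\Delta_k>c\}}\big)\,dc .
\]
Applying Lemma~\ref{lem:threshold} to the observations $j,j'$, in both orders,
gives $\ip{\bm\Delta,\bm y_j-\bm y_{j'}}\leq0$. The money term
of~\eqref{eq:cross} is also at most $0$. So $(i,i')$ does not cross $(j,j')$, and
the colouring is proper.\qed
\end{proof}

In the two examples below, every price vector has first coordinate $1$, but other
coordinates may be negative. As in~\cite[Lemma~1]{Boo18}, this is harmless. Add a
large $C$ to every $p_{ik}$ with $k\geq2$, and subtract $C\sum_{k\geq2}x_{ik}$
from $x_{i1}$. The prices become positive, and no product $\ip{\bm p_i,\bm x_j}$
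changes.

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $M=2n+2$ and $r_i=n+1-i$, and set
\[
\bm x_i=\big(M^i,\,(-1)^ir_i\big),\qquad\bm p_i=\big(1,\,(-1)^iM^i\big).
\]
Then $A_{ij}=M^i-M^j+M^i\big(r_i-(-1)^{i-j}r_j\big)$. If $i-j$ is positive and
odd, this is positive. If $i-j$ is positive and even, it equals
$M^i(1-(i-j))-M^j<0$. If $i<j$, it is at most $(2n+1)M^i-M^j<0$. So two goods
realize $Z_n$. One good does not, as it would force an edge between the vertices
$1$ and $3$.

For $1\leq f<e\leq\lfloor n/2\rfloor$, the pair $(2e,2e-1)$ crosses $(2f,2f-1)$.
Thus $Z_n^\times$ has a clique of size $\lfloor n/2\rfloor$, and
Lemmas~\ref{lem:colour-add} and~\ref{lem:colour-ss} give the first two lower
bounds.

In a quadratic realization with $D$ goods, take
$\bm w_i=\nabla u(\bm x_i)=\bm b-Q\bm x_i$, where $Q$ is symmetric and positive
semidefinite. By~\eqref{eq:cross}, the $\lfloor n/2\rfloor$ vectors
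$Q^{1/2}(\bm x_{2e}-\bm x_{2e-1})$ have pairwise negative inner products. At most
$D+1$ vectors in $\R^D$ can have this property, which gives the third bound.

Finally, let $G$ be any acyclic graph, labelled so that $i>j$ on every edge
$(i,j)$. The points $\one_{\{1,\dotsc,i-1\}}\in\R^{n-1}$, for $i\in[n]$, are
affinely independent and have squared distances $|i-j|$. The Gram matrix of their
differences from the first point is positive definite, and it stays so when the
squared distances are slightly perturbed. Hence, for a small $\eta>0$, there are
points $\bm y_i\in\R^{n-1}_{>0}$ such that, for $i>j$,
\[
\|\bm y_i-\bm y_j\|^2=\begin{cases}
i-j-\eta&\text{if }(i,j)\in G,\\ i-j+\eta&\text{otherwise.}\end{cases}
\]
Let $v(\bm y)=b\ip{\one,\bm y}-\|\bm y\|^2$, with $b$ so large that every
$\bm q_i=\nabla v(\bm y_i)$ is positive. The regrets are
$B_{ij}=\|\bm y_i-\bm y_j\|^2$. Lemma~\ref{lem:regret} with $t_i=i$ gives a
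quadratic realization of $G$ with $n$ goods.\qed
\end{proof}

For posets, we replace the clique by a Hasse diagram of large chromatic number.
Suk and Tomon~\cite{ST21} construct such diagrams from incidences between points
and lines. The diagram below, and the bound on its independent sets, are theirs up
to a reflection. We double its vertices so that its edges become crossings, and
then realize the resulting poset with five goods.

\begin{proof}[of Theorem~\ref{thm:poset}]
A \emph{flag} is a triple $e=(\xi_e,s_e,b_e)\in[N]\times[N]\times[N^2]$. It
specifies the line with slope $s_e$ and intercept $b_e$, and the point
$(\xi_e,\zeta_e)$ on that line, where $\zeta_e=s_e\xi_e+b_e$. There are $N^4$
flags, involving $N^3$ lines and at most $2N^3$ points. The height of the line of
$e$ above the point of $f$ is the integer
\[
g(e,f)=\zeta_e-\zeta_f-s_e(\xi_e-\xi_f).
\]
Write $e\rhd f$ if $\xi_f>\xi_e$ and $s_f<s_e$. The elements of $P$ are the pairs
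$(e,\sigma)$ with $\sigma\in\{1,-1\}$. We put an edge from $(e,\sigma)$ to
$(f,\tau)$ exactly when $e\rhd f$ and
\begin{equation}\label{eq:poset}
g(e,f)>0,\qquad\text{or}\qquad g(e,f)=0\ \text{ and }\ \sigma\neq\tau .
\end{equation}
The relation $\rhd$ is irreflexive and transitive, and
\[
g(e,f')=g(e,f)+g(f,f')+(s_e-s_f)(\xi_{f'}-\xi_f).
\]
The last term is positive when $e\rhd f\rhd f'$. Hence $P$ is a poset.

\smallskip\noindent\emph{The lower bounds.}
Identify the flag $e$ with the vertex $((e,1),(e,-1))$ of $P^\times$. Then $e$
crosses $f$ whenever $e\rhd f$ and $g(e,f)=0$. Let $S$ be a set of more than
$3N^3$ flags. On each line, mark the flag of $S$ with least $\xi$, if there is
one. At each point, mark the flag of $S$ with least slope, if there is one. Some
flag of $S$ is unmarked. Let $e$ be the flag marked for its line, and $f$ the flag
marked for its point. Then $e\rhd f$ and $g(e,f)=0$, so $S$ is not independent.
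Thus $\chi(P^\times)\geq N/3=(n/2)^{1/4}/3$, and Lemmas~\ref{lem:colour-add}
and~\ref{lem:colour-ss} give the stated bounds.

\smallskip\noindent\emph{The realization.}
Label the elements of $P$ by $[n]$. For an element $i=(e,\sigma)$, let $r_1(i)$
and $r_2(i)$ be its ranks in the increasing lexicographic orders of the keys
$(-\xi_e,-s_e,i)$ and $(s_e,\xi_e,-i)$. For $j=(f,\tau)$, both $r_1(j)<r_1(i)$ and
$r_2(j)<r_2(i)$ hold exactly when $e\rhd f$. With $\eta=1/(16N)$ and $M$ large,
set
\begin{align*}
\bm x_i&=\big(\zeta_e,\ \xi_e,\ \sigma\xi_e,\ M^{r_1(i)},\ M^{r_2(i)}\big),\\
\bm p_i&=\big(1,\ -s_e,\ \tfrac{\sigma}{4N},\ \eta M^{-r_1(i)},\ \eta M^{-r_2(i)}\big).
\end{align*}
Then
\[
A_{ij}=g(e,f)+\frac{\xi_e-\sigma\tau\xi_f}{4N}
+\eta\sum_{m=1}^2\big(1-M^{r_m(j)-r_m(i)}\big).
\]
If $i\neq j$ and $e\rhd f$ fails, the last term is at most $\eta(2-M)$, so
$A_{ij}<0$ for large $M$. Suppose that $e\rhd f$. Then the last term lies in
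$(0,\frac1{8N})$. The middle term lies in $[-\frac14,-\frac1{4N}]$ if
$\sigma=\tau$, and in $(0,\frac12]$ otherwise. Since $g(e,f)$ is an integer,
$A_{ij}$ is positive when~\eqref{eq:poset} holds and negative when it fails.
Therefore $\rpd(P)\leq5$.\qed
\end{proof}

\section{Further Work}
Our bounds have the right order for each fixed $d\geq2$, but they do not determine
the dependence on $d$. A crossing graph has fewer than $n^2$ vertices, so
Lemma~\ref{lem:colour-add} cannot force more than $2\log n$ goods. We do not know
whether $O(d+\log n)$ goods always suffice for a concave additive consumer, or
whether the product in Theorem~\ref{thm:add} is needed.

\bigskip\noindent\textbf{Posets and Precision.}
A Cobb--Douglas consumer needs two goods for posets of RP dimension two, and
unboundedly many for posets of RP dimension at most five. Dimensions three and
four remain open. Our constructions also use prices, quantities and weights of
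very different magnitudes. It would be useful to know how the table changes when
their ratios are bounded, and in particular what happens for Cobb--Douglas
valuations with equal weights.

\end{document}
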